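# Sharp misclassification rates for clustering categorical time series by the spectral envelope and optimal scalings

Claude

*Autonomous unpublished manuscript*

Bruce (2023) bounded by $O(B_T/T)$ the probability that a categorical time series of length $T$ is closer to a wrong cluster than to its own, in a distance built from the spectral envelope and optimal scalings with bandwidth $B_T$. This article gives sharp rates for the same distance. Consider fixed, separated clusters whose scalings are identifiable at all but finitely many frequencies, and any $B_T\to\infty$ with $B_T=o(T)$. The probability is $O(T^{-q})$ for every $q$ under summable cumulants, and $O(e^{-cT})$ under a $\phi$-mixing condition. Neither order can be improved. Under the latter condition, feature weighting slows the worst-case rate to $\exp\{-\Theta(\sqrt{TB_T})\}$. If, in addition, the scalings are identifiable at every frequency and $B_T=\lfloor\sqrt T\rfloor$, the squared separation $D$ need only diverge, and the exponent has the minimax order $D$ for $D\le T^{3/4}$. In this last setting, for a Markov chain with positive transitions and a cluster approaching it along a fixed nondegenerate direction, the exact exponent is found on both sides of $D=T^{3/4}$.

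AMS 2000 subject classifications: Primary 62M15, 62H30; secondary 60F10.

Keywords and phrases: Categorical time series, Concentration of measure, Error exponent, Optimal scaling, Spectral envelope.

## 1. INTRODUCTION

Sleep stage records and DNA sequences are often compared through their cycles. The spectral envelope and optimal scalings of [14] describe these cycles by the largest standardized power that a numerical coding of the categories can produce at each frequency, and by the coding that produces it. Bruce [3] built a distance and several clustering algorithms from these features. The question studied here is how often that distance assigns a series to the wrong cluster.

The main theorem of [3] bounds this probability by $O(B_T/T)$ when the squared distance between clusters is of order $T$. At the recommended bandwidth $B_T=\lfloor\sqrt T\rfloor$, this is $O(T^{-1/2})$. For a closely related classifier, Li, Bruce and Cai state the bound $O(B_T^2/T^2)$ [12, Theorems 1–3 of the arXiv version]. These appear to be the best existing rates for these features.

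Exponential guarantees are known for other distances: see [16] for spectra of Gaussian processes and [10] for the optimal matching distance between Markov chains. Deviation bounds for spectral estimates are given in [11, 15, 18], but at fixed accuracy their strength is governed by the amount of smoothing and not by $T$. Moderate deviations of the periodogram of moving averages are studied in [4]. None of these results treats a rule built from estimated eigenvectors and a randomly normalized eigenvalue.

This article obtains the following results. All assume that the scalings are identifiable, in the sense of Section 2.

1. For fixed, separated clusters and the cumulant condition of [3], the error decays faster than every power of $T$, and nothing more is true (Theorem 1).
2. Under a $\phi$-mixing condition the error is exponentially small in $T$, however slowly the bandwidth grows (Theorem 2). For the weighted distance used in feature selection, the sharp worst-case exponent is instead of order $\sqrt{TB_T}$ (Theorem 5).
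3. Under $\phi$-mixing, with identifiability at all frequencies and the recommended bandwidth, any diverging separation $D$ suffices. The exponent is of minimax order up to $D=T^{3/4}$, and for all $D$ after a small change to the normalization (Theorem 3).
4. In the same setting, for Markov chains with positive transitions and nondegenerate local alternatives, the exponent is identified with its constant, except when $D$ is of order $T^{3/4}$ (Theorem 4).

Section 2 defines the features and their estimators. Section 3 states the results, including a guarantee for K-means with unknown centers. Section 4 lists limitations. Proofs are in the Appendix.

## 2. FREQUENCY DOMAIN FEATURES

### 2.1 Spectral envelope and optimal scalings

Let $X_t$ be strictly stationary on $\{1,\dots,S\}$, with every category having positive probability. Let $Y_t$ be the vector of indicators of the first $S-1$ categories. Write $V=\mathrm{Var}(Y_t)$ and let $f(\omega)$ be the real part of the spectral matrix of $Y_t$.

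**Definition 1.** The spectral envelope $\lambda(\omega)$ is the largest eigenvalue of $\Gamma(\omega)=V^{-1/2}f(\omega)V^{-1/2}$. The optimal scaling $\gamma(\omega)$ is a corresponding unit eigenvector whose first nonzero entry is positive. A frequency is *regular* if $\lambda(\omega)$ is simple and the first entry of $\gamma(\omega)$ is nonzero.

At a regular frequency, $(\lambda,\gamma)$ is a smooth function of $(f(\omega),V)$.

**Example 1. Regular and irregular frequencies.** If $S=2$, every frequency is regular. For $S=3$, let $x(s)$ be the indicator vector of $s$, standardized under the uniform law, and set
$$P(X_t=s\mid\text{past})=\tfrac13\big[1+\epsilon\, x(s)'\{A_1x(X_{t-1})+A_2x(X_{t-2})\}\big],$$
where $A_1=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $A_2=\mathrm{diag}(-1,1)$. Then $\Gamma(\omega)=I+2\epsilon(A_1\cos2\pi\omega+A_2\cos4\pi\omega)+O(\epsilon^2)$. On $[0,1/2]$ the matrix in parentheses is diagonal only at $\omega=1/4$, where it is $\mathrm{diag}(1,-1)$. So every frequency is regular for small $\epsilon>0$.

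By contrast, an irreducible aperiodic reversible first-order chain with $S\ge3$ always has an irregular frequency. Its matrices $\Gamma(\omega)$ share an eigenbasis, and the eigenvalue curves have equal integrals, so no curve is strictly largest everywhere.

### 2.2 Estimation

Let $\omega_j=j/T$ and $J=\lfloor(T-1)/2\rfloor$. Let $I$ be the periodogram matrix of $Y_t-\bar Y$. Centering only sets the ordinate at frequency zero to zero. Put
$$\hat f(\omega_j)=\sum_{|\ell|\le B}W_\ell\,\mathrm{Re}\,I(\omega_{j+\ell}).$$
Throughout, $B=B_T\to\infty$ and $B/T\to0$. The weights are symmetric, sum to one, and satisfy $0\le W_\ell\le C_W/B$, as the modified Daniell weights of [3] do.

The estimates $\hat\Gamma,\hat\lambda,\hat\gamma$ are computed from $\hat f$ and the sample covariance $\hat V=\mathrm{diag}(\bar Y)-\bar Y\bar Y'$. If $\hat V$ is singular, set $\hat\lambda\equiv1$ and $\hat\gamma\equiv(1,0,\dots,0)'$.

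Write $|\cdot|$ for the Euclidean or operator norm. For functions on $\omega_1,\dots,\omega_J$, put
$$\langle x,y\rangle=J^{-1}\sum_jx_j'y_j,\qquad \|x\|_r^r=J^{-1}\sum_j|x_j|^r,\qquad\|x\|=\|x\|_2.$$
The standardized feature is $\Phi=(u,\gamma)$ with $u=\lambda/\|\lambda\|$. Its estimate is $\hat\Phi=(\hat u,\hat\gamma)$ with $\hat u=\hat\lambda/\|\hat\lambda\|$.

## 3. MISCLASSIFICATION RATES

### 3.1 The distance measure

Consider $K$ clusters, each a stationary law, with features $\Phi_1,\dots,\Phi_K$. The distance in [3, equation (3)] is exactly
$$d_k=T\|\hat\Phi-\Phi_k\|^2 .$$
Label the true cluster 1 and any competitor 2, and define
$$P_T=P(d_1\ge d_2),\qquad\Delta=\|\Phi_1-\Phi_2\|,\qquad D=T\Delta^2 .$$
The laws do not depend on $T$, except in Sections 3.2 and 3.3. The letters $c,C$ denote positive constants that do not depend on $T$.

**Assumption 1** (Mixing). *In each cluster, the cumulants of $Y_t$ of every order are absolutely summable.*

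**Assumption 2** (Identifiability). *In each cluster, all but finitely many frequencies in $[0,1/2]$ are regular.*

**Assumption 3** (Separation). *For each pair of distinct clusters, $\liminf_T\Delta>0$.*

Assumptions 1 and 3 are those of [3], whose smoothness assumption is not needed. Assumption 2 does not appear in the statement of the theorem in [3]. However, the lemmas behind that theorem assume distinct eigenvalues and use consistency of the signed eigenvector, which is what the condition on the first entry provides.

**Theorem 1.** *Under Assumptions 1–3, $P_T=O(T^{-q})$ for every $q>0$.*

*Conversely, let $\rho_T>0$ satisfy $\rho_T=O(T^{-q})$ for every $q$. There are two binary clusters satisfying Assumptions 1–3, whose spectra are positive trigonometric polynomials, such that $P_T\ge\rho_T$ for all large $T$.*

An exponential rate therefore requires a different dependence condition. Let $\phi(n)$ be the supremum of $|P(F\mid E)-P(F)|$ over $E\in\sigma(X_t:t\le0)$ with $P(E)>0$ and $F\in\sigma(X_t:t\ge n)$.

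**Assumption 4** (Uniform mixing). *In each cluster, $\sum_{n\ge1}\phi(n)^{1/2}<\infty$.*

This holds for irreducible aperiodic finite Markov chains and their functions. Call a stationary finite-order Markov chain *positive* if all its transition probabilities are positive. The stationary multinomial logit models of [3] are positive chains.

**Theorem 2.** *Under Assumptions 2–4, $P_T\le Ce^{-cT}$. If both clusters are positive chains, then every rule errs with probability at least $e^{-CT}$ under one of them.*

### 3.2 Vanishing separation

Assumption 3 requires $D\ge cT$. The next theorem gives consistency whenever $D\to\infty$. Both laws may depend on $T$.

**Theorem 3.** *Let $B=\lfloor\sqrt T\rfloor$. Suppose both clusters have $\sum_n\phi(n)^{1/2}\le\Lambda$ and category probabilities at least $1/\Lambda$. Suppose that in cluster 1, at every frequency, the first entry of $\gamma$ and (if $S\geq3$) the gap below the largest eigenvalue are at least $1/\Lambda$. The following hold with constants depending only on $S,\Lambda,C_W$.*

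*(a) $P_T\le C\exp\{-c\min(D,\;D^{1/2}T^{3/8})\}$.*

*(b) If $\|\lambda_1\|\le\Lambda$ and $\hat u$ is replaced by $\hat\lambda/\min(\|\hat\lambda\|,\Lambda)$, then $P_T\le Ce^{-cD}$.*

*Conversely, for large $T$ and each $D\in(0,cT]$, there are two binary positive chains with separation $D$, satisfying these conditions with an absolute $\Lambda$, for which every rule errs with probability at least $e^{-D}/4$ under one of them.*

### 3.3 The exact exponent

Let cluster 1 be fixed, with all frequencies regular, and let cluster 2 approach it. Put $a_T=u_1-u_2$ and $b_T=\gamma_1-\gamma_2$.

**Assumption 5** (Limiting direction). *$\Delta\to0$, $D\to\infty$, and there are continuous functions $a,b$ on $[0,1/2]$ with $\|a_T/\Delta-a\|_\infty+\|b_T/\Delta-b\|_\infty\to0$.*

Let $L_j$ be the derivative of the map $(f(\omega_j),V)\mapsto(\lambda(\omega_j),\gamma(\omega_j))$ in cluster 1, applied to $(\hat f(\omega_j)-f(\omega_j),\hat V-V)$. For $\theta\in\{0,1\}$, set
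$$r_\theta=\Big(\frac{\theta a}{\lim_T\|\lambda_1\|},\,b\Big),\qquad\sigma_\theta^2=\lim_TT\,\mathrm{Var}\langle r_\theta,L\rangle .$$
Lemma 5 shows that these limits exist for positive chains. Let $p=\lim_T\|b\|^2$ be the share of the separation carried by the scalings, and put
$$I_1=\frac1{8\sigma_1^2},\qquad I_0=\frac{p^2}{8\sigma_0^2}.$$

**Theorem 4.** *Let $B=\lfloor\sqrt T\rfloor$, and let cluster 1 be a fixed positive chain with all frequencies regular. Suppose Assumption 5 holds and $\sigma_1>0$.*

*(a) If $D/T^{3/4}\to0$, then $-D^{-1}\log P_T\to I_1$.*

*(b) If $D/T^{3/4}\to\infty$ and $\sigma_0>0$, then $-D^{-1}\log P_T\to\min(I_0,I_1)$.*

The second regime has a simple cause. A run in one category, of length a large multiple of $T^{3/4}$, inflates $\|\hat\lambda\|$. Standardization then suppresses the information in the envelope, and the scalings decide alone, with exponent $I_0$. The loss can be large. If $a\neq0$ and $b$ is multiplied by $\epsilon$, with the direction renormalized, then $I_0=O(\epsilon^2)$ while $I_1$ stays bounded below.

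### 3.4 K-means clustering

The preceding results, like the theorem of [3], use the true centers. Suppose now that $N$ unlabeled series are observed, with each of the $K$ clusters represented. Choose $K$ seeds among the $\hat\Phi_i$ by farthest-first traversal [6]: start anywhere, and repeatedly add the point farthest from the existing seeds. This initialization was used for time series in [9, 16]. Then run the K-means iterations of [3, Algorithm 1].

**Corollary 1.** *The probability that the output differs from the true partition is $O(NT^{-q})$ for every $q$ under Assumptions 1–3. It is at most $CN\exp(-c\sqrt{TB})$ under Assumptions 2–4.*

### 3.5 Feature selection

Give each coordinate at each frequency a deterministic weight in $[0,1]$, and let $\|\cdot\|_w$ be the weighted norm. Define $d_k(w)=T\|\hat\Phi-\Phi_k\|_w^2$ and $P_T(w)=P\{d_1(w)\ge d_2(w)\}$. In [3] the weighted and unweighted distances receive the same bound. Their true rates can differ.

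**Theorem 5.** *Suppose Assumption 2 holds and $\liminf_T\|\Phi_1-\Phi_2\|_w>0$. Under Assumption 1, $P_T(w)=O(T^{-q})$ for every $q$. Under Assumption 4,*
$$P_T(w)\le C\exp(-c\sqrt{TB}).$$
*There are two binary clusters and weights satisfying all these conditions for which $P_T(w)\ge\exp(-C\sqrt{TB})$ for large $T$.*

## 4. CONCLUSION

The distance of [3] is much more accurate than the known polynomial bounds suggest. Under uniform mixing, its weak point is the division by $\|\hat\lambda\|$, which causes both the second regime of Theorem 4 and the slower rate of Theorem 5.

Some questions remain open. Theorems 3 and 4 exclude eigenvalue crossings, although the other results allow finitely many. The exact constant is not determined for fixed separation or for $D\asymp T^{3/4}$. The second term in the minimum of Theorem 3(a) and the rates of Corollary 1 are not claimed to be optimal.

## APPENDIX A. PROOFS

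### A.1 Preliminaries

Unlabeled population quantities refer to cluster 1, and $T$ is large. Under Assumption 1 or 4, $f$ is continuous. Since $\int_0^1\Gamma=I$, we have $\int_0^1\lambda\ge1$, so $\|\lambda\|\ge\|\lambda\|_1\ge1/2$. For a small constant $\epsilon_0$, Weyl's inequality gives
$$|\hat\lambda_j-\lambda_j|\le|\hat\Gamma_j-\Gamma_j|\le C(|\hat f_j-f_j|+|\hat V-V|)\quad\text{if }|\hat V-V|\le\epsilon_0. \tag{1}$$

Put $\hat\theta=\|\lambda\|/\|\hat\lambda\|$. Because $\|u_k\|=\|\gamma_k\|=1$, we have $d_2-d_1=2T\,M(\hat\theta)$, where
$$M(\theta)=\theta\Big\{\frac{\|a_T\|^2}2+\frac{\langle\hat\lambda-\lambda,a_T\rangle}{\|\lambda\|}\Big\}+\frac{\|b_T\|^2}2+\langle\hat\gamma-\gamma,b_T\rangle. \tag{2}$$

Let $v$ range over the coordinate vectors and the sums of two distinct coordinate vectors. A symmetric matrix $A$ is a fixed linear function of the numbers $v'Av$, so it suffices to treat one $v$ at a time. Note that $v'Y_t\in\{0,1\}$. Write
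$$\xi_t=v'(Y_t-EY_t),\qquad c_h=E\xi_0\xi_h,\qquad z_m=T^{-1/2}\sum_{t=1}^T\xi_te^{-2\pi imt/T},$$
$$g=v'fv,\qquad\hat g_j=v'\hat f_jv=\sum_{m\not\equiv0}W_{m-j}|z_m|^2,\qquad\delta_j=\hat g_j-g(\omega_j),$$
with frequency indices taken modulo $T$. Let $\hat c_h=T^{-1}\sum_t\xi_t\xi_{t+h}$, with time indices taken modulo $T$, and let $\nu_h=\sum_\ell W_\ell\cos(2\pi\ell h/T)$.

Lower bounds use the classical change-of-measure method, through the entropy inequality
$$Q(E)\log\{1/P(E)\}\le\mathrm{KL}(Q\|P)+\log2. \tag{3}$$

**Lemma 1.** *Let $f$ be continuous and let Assumption 2 hold. For each $\eta>0$ there is $\epsilon>0$ such that the following hold for large $T$ when $|\hat V-V|\le\epsilon$.*

*(a) If $\|\hat f-f\|_1\le\epsilon$, then $\|\hat\lambda-\lambda\|_1\le\eta$ and $\|\hat\gamma-\gamma\|\le\eta$.*

*(b) If $\|\hat f-f\|\le\epsilon$, then $\|\hat\lambda-\lambda\|\le\eta$ and $\|\hat\Phi-\Phi_1\|\le\eta$.*

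*Proof.* The bounds on $\hat\lambda$ follow from (1). Fix $\zeta>0$, and cover the irregular frequencies by open intervals that contain at most $\zeta J$ Fourier frequencies for large $T$. By compactness there is $\tau>0$ such that, outside these intervals, $|\hat\Gamma_j-\Gamma_j|\le\tau$ implies $|\hat\gamma_j-\gamma_j|\le\zeta$. By (1) and Markov's inequality,
$$\|\hat\gamma-\gamma\|^2\le\zeta^2+4\zeta+C\epsilon/\tau .$$
Choose $\zeta$ and then $\epsilon$. Finally, $\|\hat u-u\|\le2\|\hat\lambda-\lambda\|/\|\lambda\|$. □

**Lemma 2.** *Fix $H$ and let $Z=\sum_{H<h<T-H}\nu_h^2\hat c_h^2$. Under Assumption 1, for each $r\ge2$ the $r$th cumulants satisfy*
$$\max_h|\mathrm{cum}_r(\hat c_h)|\le C_rT^{1-r},\qquad|\mathrm{cum}_r(Z)|\le C_rT^{-r/6}.$$

*Proof.* Arrange the factors of $r$ products in $r$ rows. By [2, Theorem 2.3.2], the joint cumulant of the products is a sum, over partitions of the factors that connect all rows, of the product of the cumulants of the blocks. Partitions with a singleton contribute zero.

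In each block, write the times as one anchor time plus integer offsets. The product of cumulants depends only on the offsets and is absolutely summable over them. It therefore suffices to count the admissible anchors for a fixed partition and fixed offsets.

For $\hat c_h$, each row imposes $t_2-t_1\equiv h\pmod T$. By connectedness, one anchor determines all the others. There are at most $T$ choices, and the normalization is $T^{-r}$.

Next, $Z$ is $T^{-2}$ times a sum of products $\xi_{t_1}\xi_{t_2}\xi_{t_3}\xi_{t_4}$, with coefficients in $[0,1]$, over $t_1-t_2-t_3+t_4\equiv0\pmod T$. Suppose the partition has $2r-e$ blocks. The block sizes exceed two by $2e$ in total, so blocks of size at least three contain at most $6e$ factors. Hence at least $r-6e$ rows meet only pairs.

Each such row shares a pair with at least one, and at most four, other rows. We can thus select $n\ge\max\{0,(r-6e)/5\}$ of them, no two sharing a block. In each selected row, choose a pair shared with another row. Its anchor has coefficient $\pm1$ in the congruence of the selected row, and it is absent from the congruences of the other selected rows. These $n$ anchors are therefore determined by the rest.

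There are at most $T^{2r-e-n}$ choices, the normalization is $T^{-2r}$, and $e+n\ge r/6$. □

Under Assumption 4, two published inequalities apply to $\xi=(\xi_1,\dots,\xi_T)$, with $c$ depending only on a bound for $\sum\phi(n)^{1/2}$. Samson [13, Corollary 4] shows that, for sequences with values in an interval of length one, every convex 1-Lipschitz function $F$ satisfies
$$P(|F(\xi)-EF(\xi)|\ge t)\le2e^{-ct^2}. \tag{4}$$
Adamczak [1, Theorem 2.3] shows that (4), for a centered vector, implies for every matrix $A$ that
$$P(|\xi'A\xi-E\xi'A\xi|\ge t)\le2\exp\{-c\min(t^2/|A|_{HS}^2,\;t/|A|)\}, \tag{5}$$
where $|A|_{HS}$ is the Hilbert–Schmidt norm. Integrating this tail gives
$$E\exp(\xi'A\xi-E\xi'A\xi)\le\exp(C|A|_{HS}^2)\quad\text{if }|A|\le\tau, \tag{6}$$
for a small constant $\tau\le1$.

Let $\psi(x)=\min(|x|,x^2)$ and $\beta=B/T+1/B$. Part (ii) of the next lemma is the main estimate, since its exponent does not involve the bandwidth. The Gaussian linearization in its proof is the device used for quadratic forms in [8].

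**Lemma 3.** *Under Assumption 4, for deterministic real $\alpha=(\alpha_j)$ and $t>0$:*

*(i) $P\{|\langle\alpha,\delta\rangle|>(C\beta+t)\|\alpha\|+t^2\|\alpha\|_\infty\}\le2e^{-cTt^2}$.*

*(ii) $P\{\langle|\alpha|,\psi(\delta)\rangle>C\beta\|\alpha\|+t^2\|\alpha\|_\infty\}\le e^{-cTt^2}$.*

*(iii) $P(\|\delta\|>t)\le3\exp(-ct\sqrt{TB})$ if $t\ge C\beta^{1/2}$.*

*(iv) $P(|\hat V-V|>t)\le Ce^{-cTt^2}$.*

*The constants depend only on $S$, $C_W$ and a bound for $\sum\phi(n)^{1/2}$.*

*Proof.* Since $\phi$ is nonincreasing, $n\phi(n)^{1/2}\le C$. Together with $|c_n|\le\phi(n)$, this gives $\sum_n n|c_n|\le C$. Hence $g$ is Lipschitz and $E|z_m|^2=g(\omega_m)+O(1/T)$. The omitted zero ordinate has weight at most $C_W/B$, so $\max_j|E\delta_j|\le C\beta$.

Put $\delta^\circ=\delta-E\delta$, and let $\mathbf W$ be the $T\times J$ matrix $(W_{m-j})$. Its row and column sums are at most one, so $|\mathbf W|\le1$. Its columns have squared norm at most $C_W/B$. For real $x$, we have $\sum_jx_j\hat g_j=\xi'A\xi$ with
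$$|A|\le\max_j|x_j|,\qquad|A|_{HS}\le|\mathbf Wx|,$$
because the discrete Fourier transform is unitary. Taking $x=\alpha/J$ in (5) proves (i). Taking $x$ to be a coordinate vector gives $\mathrm{Var}(\hat g_j)\le C/B$, so $E\|\delta\|^2\le C\beta$.

For (ii), assume $\alpha\ge0$ and $\|\alpha\|_\infty=1$. Apply (6) with $x_j=\tau\sqrt{\alpha_j}\,\varepsilon_j$, and average over independent fair signs $\varepsilon_j$. This gives
$$E\prod_j\cosh(\tau\sqrt{\alpha_j}\,\delta_j^\circ)\le E\exp(|\mathbf N\varepsilon|^2/2),\qquad\mathbf N=\tau\sqrt{2C}\,\mathbf W\,\mathrm{diag}(\sqrt\alpha).$$
Decrease $\tau$ so that $|\mathbf N|^2\le1/2$. With $G$ an independent standard Gaussian vector,
$$Ee^{|\mathbf N\varepsilon|^2/2}=Ee^{G'\mathbf N\varepsilon}\le Ee^{|\mathbf N'G|^2/2}=\det(I-\mathbf N\mathbf N')^{-1/2}\le e^{|\mathbf N|_{HS}^2}\le e^{CJ\|\alpha\|_1/B}.$$
Now $\log\cosh(\tau\sqrt{\alpha_j}\,y)\ge c\alpha_j\psi(y)$, so Markov's inequality proves (ii) for $\delta^\circ$. The bound $\psi(x+y)\le4\psi(x)+4|y|$ transfers it to $\delta$.

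For (iii), take a constant $k\ge1$ with $k^2\ge\sup g$, and let $F(\xi)=\|(\sqrt{\hat g}-k)_+\|_4$. Separating the cases $\hat g_j\le4k^2$ and $\hat g_j>4k^2$ gives
$$\|\delta\|^2\le C\|\psi(\delta)\|_1+16F^4 .$$
Each $\sqrt{\hat g_j}$ is a seminorm in $\xi$, so $F$ is convex. For every vector $\xi$,
$$\|\hat g\|^2\le\|\hat g\|_1\|\hat g\|_\infty\le C|\xi|^4/(TB),$$
so $F$ is $C(TB)^{-1/4}$-Lipschitz. Also $EF\le(E\|\delta\|^2)^{1/4}\le C\beta^{1/4}$. By (ii) and (4),
$$P(\|\delta\|>t)\le e^{-cTt^2}+2e^{-ct\sqrt{TB}}\quad\text{for }t\ge C\beta^{1/2}.$$
In this range $Tt^2\ge t\sqrt{TB}$, which proves (iii).

Part (iv) follows from (4), because $\hat V$ is a Lipschitz function of $\bar Y$. □

**Lemma 4.** *Let $\Psi=(\lambda,\gamma)$ and $B=\lfloor\sqrt T\rfloor$, and let cluster 1 satisfy the conditions of Theorem 3. For deterministic $r$ and $0<t\le1$, each of the following holds outside an event of probability $Ce^{-cTt^2}$.*

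*(a) $|\langle r,\hat\Psi-\Psi\rangle|\le t\|r\|+t^2\|r\|_\infty$.*

*(b) $\|\hat\Psi-\Psi-L\|_1\le CT^{-1/2}+t^2$.*

*Proof.* For $\epsilon_0$ small and $|\hat V-V|\le\epsilon_0$,
$$|\hat\Psi_j-\Psi_j-L_j|\le C\psi(|\hat f_j-f_j|)+C|\hat V-V|^2 .$$
When $|\hat f_j-f_j|\le\epsilon_0$, this is Taylor's theorem. Otherwise, the left side is at most $C|\hat f_j-f_j|$ by (1) and $|\hat\gamma_j|=1$, and the bound holds again.

Apply Lemma 3(i) and (iv) to $L$, whose coefficients are bounded. Apply Lemma 3(ii) and (iv) to the remainder. In each case, use a small multiple of $t$. Here $\beta\le CT^{-1/2}$. In (a), this term is absorbed when $t\ge C'T^{-1/2}$, and for smaller $t$ the claim is trivial after enlarging $C$. □

### A.2 Proof of Theorem 1

Let $\tilde g_j=\sum_{h\bmod T}\nu_h\hat c_he^{-2\pi ihj/T}$. This is $\hat g_j$ with the zero ordinate restored, so $\|\tilde g-\hat g\|\le J^{-1/2}|z_0|^2$. With $\tau_H=\sum_{|h|>H}|c_h|$, Parseval's identity gives
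$$\|\delta\|\le J^{-1/2}|z_0|^2+\sum_{|h|\le H}|\nu_h\hat c_h-c_h|+\tau_H+(TZ/J)^{1/2}. \tag{7}$$

For $0\le h<T$, we have $E\hat c_h=(1-h/T)c_h+(h/T)c_{T-h}$. Also $\mathrm{Var}(\hat c_h)\le C/T$ and $\sum_h\nu_h^2=T\sum_\ell W_\ell^2$. Hence $EZ\le\tau_H^2+C/B$, and $\nu_hE\hat c_h\to c_h$ for fixed $h$.

A central moment of order $2m$ is a sum of products of cumulants whose orders are at least two and add up to $2m$. By Lemma 2, the central moments of order $2m$ of $Z$ and $\hat c_h$ are $O(T^{-m/3})$. By Assumption 1, all moments of $z_0$ are bounded.

Given $\epsilon>0$, choose $H$ so that $\tau_H$ is small, and apply Markov's inequality in (7). This yields $P(\|\delta\|>\epsilon)=O(T^{-q})$ for every $q$. The moments of $z_0$ give the same bound for $P(|\hat V-V|>\epsilon)$. By Lemma 1(b),
$$P(\|\hat\Phi-\Phi_1\|>\eta)=O(T^{-q})\quad\text{for all }\eta,q>0. \tag{8}$$
An error requires $\|\hat\Phi-\Phi_1\|\ge\Delta/2$, so the upper bound follows.

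For the converse, label the categories $\pm1$ and take three independent sequences:

- $U_t$, independent fair signs;
- $U_t'=\mathrm{sign}(G_t+G_{t-1})$, with $G_t$ independent standard Gaussians, which has lag-one correlation $1/3$;
- $\ell_s$, independent nonnegative integers with $P(\ell_s=n)=c\,n\rho_n$ for $n\ge1$, where $c$ is small enough that $P(\ell_s=0)>0$.

Call $t$ *covered* if $s\le t<s+\ell_s$ for some $s$. In cluster 1, let $X_t=U_t$ at covered times and $X_t=U_t'$ otherwise. Let cluster 2 be the law of $U$.

Since $E\ell_s<\infty$, two adjacent times are both uncovered with probability $\pi_0>0$. The envelopes are $1+\frac23\pi_0\cos2\pi\omega$ and $1$. So Assumptions 2 and 3 hold.

To check Assumption 1, take $t_1\le\dots\le t_r$ with largest gap $t_{m+1}-t_m=n\ge2$. Recompute the variables after the gap, ignoring all intervals that start at or before $t_m$. The recomputed variables are independent of the earlier ones, so the joint cumulant becomes zero. They differ from the originals with probability at most $\sum_{k\ge n}P(\ell_0>k)$, which decays faster than every power of $n$. The original cumulant is at most $C_r$ times this probability, since the variables are bounded. Up to translation there are $O(n^{r-1})$ such configurations, so the cumulants are summable.

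On the event $\ell_1=T$, the observed series equals $U$. By the upper bound applied to cluster 2, $d_1>d_2$ then has conditional probability tending to one. Thus $P_T\ge cT\rho_T/2\ge\rho_T$ for large $T$. □

### A.3 Proof of Theorem 2

We have $\|\delta\|_1\le\|\psi(\delta)\|_1+\|\psi(\delta)\|_1^{1/2}$. Fix a small $\eta$. By Lemma 3(ii), Lemma 3(iv) and Lemma 1(a), outside an event of probability $Ce^{-cT}$,
$$\|\hat\lambda-\lambda\|_1\le\eta,\qquad\|\hat\gamma-\gamma\|\le\eta .$$
Since $\|\hat\lambda\|_1\le\|\hat\lambda\|\le\sqrt J\|\hat\lambda\|_1$, it follows that $cT^{-1/2}\le\hat\theta\le C$. The expression in braces in (2) is at least $\|a_T\|^2/2-C\eta$.

The function $\gamma_1-\gamma_2$ is bounded, and it is continuous outside a finite set. So $\|b_T\|^2$ converges, and there are two cases.

If the limit is positive, then $M(\hat\theta)\ge\|b_T\|^2/2-C\eta>0$ for small $\eta$.

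If the limit is zero, then $\gamma_1=\gamma_2$ outside a finite set. The last two terms of (2) are then $O(1/T)$, and $\|a_T\|$ is bounded below by Assumption 3. For small $\eta$, this gives $M(\hat\theta)\ge cT^{-1/2}-C/T>0$.

For the lower bound, every word of length $T$ has probability at least $e^{-CT}$ under both positive chains. A fixed word is misassigned, with probability at least $1/2$, under one of them. □

### A.4 Proof of Theorem 3

Since $\Delta^2\le8$, bounded $T$ is covered by enlarging $C$. We have $\|\hat\lambda\|\ge\|\lambda\|+\langle u,\hat\lambda-\lambda\rangle$, so Lemma 4(a) gives, for fixed $\epsilon>0$,
$$P(\hat\theta>1+\epsilon)\le Ce^{-c_\epsilon T}. \tag{9}$$
By (1) and Lemma 3(iii) and (iv), for $R$ at least a large constant $R_0$,
$$P(\hat\theta<1/R)\le C\exp(-cRT^{3/4})+Ce^{-cT}.$$

Apply Lemma 4(a) to $r=(a_T,0)$ and $r=(0,b_T)$, both of which have bounded supremum norm. If both conclusions hold and $1/R\le\hat\theta\le2$, then
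$$M(\hat\theta)\ge\hat\theta\Big(\frac{\|a_T\|^2}4-Ct^2\Big)+\frac{\|b_T\|^2}4-Ct^2\ge\frac{\Delta^2}{4R}-3Ct^2 .$$
This is positive when $t^2$ is a small multiple of $\Delta^2/R$. Hence
$$P_T\le Ce^{-cD/R}+C\exp(-cRT^{3/4}).$$
Taking $R=R_0\max(1,D^{1/2}T^{-3/8})$ proves (a).

In (b), identity (2) holds with $\hat\theta$ replaced by $\max(\hat\theta,\|\lambda\|/\Lambda)$. By (9), this lies in $[1/(2\Lambda),2]$ outside an event of probability $Ce^{-cT}$. Take $R=2\Lambda$.

For the converse, compare independent fair signs with the symmetric two-state chain having lag-one correlation $\rho$. The envelopes are $1$ and $1+2\rho\cos2\pi\omega+O(\rho^2)$. Therefore
$$\Delta=\sqrt2\rho\{1+O(\rho+1/T)\}\ge\rho$$
for $0\le\rho\le\rho_0$ and large $T$, with $\rho_0$ a small constant. By continuity, every $D\le\rho_0^2T$ is attained. The Kullback–Leibler divergence of the chain from the independent law is at most $T\rho^2\le D$. The two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$ [17, Lemma 2.6]. □

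### A.5 Proof of Theorem 4

Put $\mu_1=1/2$ and $\mu_0=p/2$. The first step reduces $M(\theta)$ to a martingale.

**Lemma 5.** *In the setting of Theorem 4, let $\theta\in\{0,1\}$. The limit $\sigma_\theta$ exists. For all $\eta,\kappa>0$, there are constants $H,\kappa'$, a fixed function $m_t=m(X_{t-H},\dots,X_t)$, and events $G_T$ with the following properties.*

*(a) $E(m_t\mid X_{t'},t'<t)=0$, and $s=(Em_t^2)^{1/2}$ satisfies $|s-\sigma_\theta|\le\eta$.*

*(b) $P(G_T^c)\le e^{-\kappa D}$ for large $T$.*

*(c) On $G_T$, $\hat V$ is nonsingular and, with $\bar m=T^{-1}\sum_{t=H+1}^Tm_t$,*
$$\Big|\frac{M(\theta)}{\Delta^2}-\mu_\theta-\frac{\bar m}\Delta\Big|\le\eta,\qquad|M(1)-M(0)|\le\kappa'\Delta^2 .$$

*Proof.* Use Lemmas 3 and 4 with $t=\kappa_1\Delta$, where $\kappa_1$ is large enough for the exceptional events to have total probability at most $e^{-\kappa D}$. Note that $T^{-1/2}+t^2=o(\Delta)$. By (2), Assumption 5 and Lemma 4, outside these events the second bound in (c) holds and
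$$M(\theta)/\Delta^2=\mu_\theta+\langle r_\theta,L\rangle/\Delta+o(1).$$

The variable $\langle r_\theta,L\rangle$ is a sum over $v$ of terms $\langle\alpha,\delta\rangle+\alpha_T'\,v'(\hat V-V)v$. Here $\alpha$ is a continuous function and $\alpha_T'$ is a convergent sequence of numbers. Replace $\alpha'_T$ by its limit. Replace $\alpha$ by a cosine polynomial within $\epsilon$ of it uniformly, of degree at most $H$, where $H$ is at least the order of the chain.

By Lemma 3(i) and (iv), the resulting change has $L^2(P)$ norm at most $C\epsilon T^{-1/2}$. Outside the exceptional events it is at most $C\epsilon\kappa_1\Delta$. The constant $C$ does not depend on $\epsilon$ or $H$.

Now $v'\hat Vv=\hat c_0-\bar\xi^2$, and for $0\le h\le H$,
$$\sum_{j\bmod T}\cos(2\pi hj/T)\,\hat g_j=T\nu_h(\hat c_h-\bar\xi^2),\qquad1-\nu_h=O(B^2/T^2)=O(1/T).$$
Since $\hat g$ is even and $g$ is Lipschitz,
$$\langle\cos(2\pi h\,\cdot),\delta\rangle=\hat c_h-c_h+O\big\{\bar\xi^2+T^{-1}(1+\hat g_0+\hat g_{\lfloor T/2\rfloor})\big\}.$$
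The last term has $L^2(P)$ norm $O(1/T)$. Because $\hat g_j\le C_WT/B$, it is also $o(\Delta)$ when $|\bar\xi|\le t$. By (4), we may include $\{|\bar\xi|>t\}$ among the exceptional events.

Up to such terms, the approximating statistic is $T^{-1}\sum_{t=H+1}^TZ_t$, where $Z_t$ is a fixed centered function of $(X_{t-H},\dots,X_t)$. These blocks form a finite irreducible chain, with kernel $\Pi$, say. As in [7], solve $F-\Pi F=Z$ and put $m_t=F_t-(\Pi F)_{t-1}$. This is a martingale difference. It depends only on $X_{t-H},\dots,X_t$, since $H$ is at least the order of the chain. The sum $\sum_t(Z_t-m_t)$ telescopes and is bounded. Consequently
$$\limsup_T\big|(T\,\mathrm{Var}\langle r_\theta,L\rangle)^{1/2}-s\big|\le C\epsilon .$$
As $\epsilon$ is arbitrary, $\sigma_\theta$ exists. Choosing $\epsilon$ small in terms of $\eta$ and $\kappa_1$ completes the proof. □

In what follows, $\eta<\min(\mu_\theta,\sigma_\theta)/2$ for each $\theta$ in use. Limits are taken in the order $T\to\infty$, $\kappa\to\infty$, $\eta\to0$.

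*Upper bounds.* Freedman's inequality [5] states that
$$P\Big(\sum m_t\le-y,\ \sum E(m_t^2\mid\text{past})\le x\Big)\le\exp\Big\{-\frac{y^2}{2x+2y\max|m|}\Big\}.$$
Take $y=(\mu_\theta-2\eta)T\Delta$ and $x=T(s^2+\eta)$. The conditional variances are a fixed function of the block chain. By (4), their sum exceeds $x$ with probability at most $2e^{-cT}$. Since $D=o(T)$, Lemma 5 gives
$$P\{M(\theta)\le\eta\Delta^2\}\le2e^{-\kappa D}+\exp\Big\{-\frac{(\mu_\theta-2\eta)^2}{2(s^2+\eta)+o(1)}D\Big\}. \tag{10}$$
The coefficient of $-D$ in the last term tends to $\mu_\theta^2/(2\sigma_\theta^2)=I_\theta$.

Recall that $M$ is affine. On $G_T\cap\{|\hat\theta-1|\le\eta/\kappa'\}$, an error therefore implies $M(1)\le\eta\Delta^2$. By (1) and Lemma 3(iii) and (iv),
$$P(|\hat\theta-1|>\eta/\kappa')\le C\exp(-cT^{3/4}).$$
This is negligible in case (a), so (10) gives $\liminf(-D^{-1}\log P_T)\ge I_1$.

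In case (b), the event $\hat\theta>1+\eta/\kappa'$ is negligible by (9). If $\hat\theta\le1$, an error implies $M(0)\le0$ or $M(1)\le0$. So (10) gives $\liminf(-D^{-1}\log P_T)\ge\min(I_0,I_1)$.

*Lower bounds.* Fix $\theta\in\{0,1\}$, and let $\tau=(\mu_\theta+3\eta)\Delta/s^2$. Let $Q$ be the stationary chain of order $H$ obtained by multiplying the transition probabilities by $1-\tau m_t$. These are transition probabilities by Lemma 5(a), and they converge to those of $P$. Hence $Q$ is geometrically $\phi$-mixing, uniformly in $T$. Its finite-dimensional laws converge to those of $P$, and its spectral matrix converges uniformly to that of $P$.

We have $E_Qm_t=-\tau s^2\{1+o(1)\}$ and $\mathrm{Var}_Q(\bar m)=O(1/T)$. Expanding $E_Q\log(1-\tau m_t)$ to second order, we obtain
$$\frac{\bar m}\Delta\to-(\mu_\theta+3\eta)\ \text{ in $Q$-probability},\qquad\mathrm{KL}(Q\|P)\le\Big\{\frac{(\mu_\theta+3\eta)^2}{2s^2}+o(1)\Big\}D. \tag{11}$$

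Suppose a law $Q'$ on words of length $T$ satisfies (11), and that for large $T$
$$Q'\big(G_T\cap\{|\hat\theta-\theta|\ge\eta/\kappa'\}\big)\le1/\kappa. \tag{12}$$
By (3), $Q'(G_T^c)\le C/\kappa$, with $C$ independent of $\kappa$. By Lemma 5(c), the inequalities $M(\theta)\le-\eta\Delta^2$ and $M(\hat\theta)<0$ then hold with $Q'$-probability at least $1-C'/\kappa$. Applying (3) to the error event and taking limits gives
$$\limsup(-D^{-1}\log P_T)\le I_\theta .$$
It remains to find $Q'$.

For $\theta=1$, take $Q'=Q$. Lemma 3(iii) and (iv), applied under $Q$, show with (1) that $\hat\theta\to1$ in $Q$-probability. This gives (12) in both cases (a) and (b).

For $\theta=0$ in case (b), draw a word from $Q$ and overwrite its first $n=\lceil RT^{3/4}\rceil$ symbols by category 1. Here $R$ is a large constant. Call the resulting law $Q'$. Because $P$ is a positive chain, the $P$-probability of the new word is at least $e^{-Cn}$ times that of its last $T-n$ symbols. Thus
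$$\mathrm{KL}(Q'\|P)\le\mathrm{KL}(Q\|P)+Cn,\qquad n=o(D).$$
Also, $\bar m$ changes by $O(n/T)=o(\Delta)$. So $Q'$ satisfies (11).

To verify (12), let $v$ be the first coordinate vector and $\pi_1=Q(X_t=1)$. The series $v'Y_t-\pi_1$ equals $(1-\pi_1)\mathbf 1_{[1,n]}+\zeta$, where $\zeta$ is the centered $Q$-series set to zero on $[1,n]$. The map $\xi\mapsto\|\hat g(\xi)\|^{1/2}=\|\sqrt{\hat g(\xi)}\|_4$ is a seminorm that vanishes on constants. By (4), the Fourier coefficients of $\zeta$ have bounded fourth moments, so $E\|\hat g(\zeta)\|^2\le C$.

For the vector $\mathbf 1_{[1,n]}$, we have $|z_m|^2\ge4n^2/(\pi^2T)$ when $1\le m\le T/(2n)$. These ordinates sum to at least $cn$. Smoothing places at least half of that sum on $1\le j\le2B$. By the Cauchy–Schwarz inequality,
$$\|\hat g(\mathbf 1_{[1,n]})\|\ge cn/\sqrt{TB}\ge cR .$$
By the triangle and Markov inequalities, $\|\hat g\|\ge c'R$ with $Q'$-probability at least $1-C/R^2$. On $G_T$ we have $\hat\lambda_j\ge\hat g_j/(v'\hat Vv)\ge\hat g_j$, so then $\hat\theta\le C/R$. Taking $R$ large proves (12). □

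### A.6 Proof of Corollary 1

Under Assumptions 2 and 4, Lemma 1(b) and Lemma 3(iii) and (iv) give, for each $\eta>0$,
$$P(\|\hat\Phi-\Phi_1\|>\eta)\le C\exp(-c\sqrt{TB}). \tag{13}$$
Choose $\eta$ so that the centers are more than $4\eta$ apart for large $T$. By (8) or (13) and a union bound, every $\hat\Phi_i$ lies within $\eta$ of its center, except with the stated probability.

These $K$ balls have diameter $2\eta$ and are more than $2\eta$ apart. Farthest-first traversal therefore takes one seed from each, and the first assignment is correct. The updated means stay in their balls by convexity, so the assignment does not change. □

### A.7 Proof of Theorem 5

Since $\|\cdot\|_w\le\|\cdot\|$, an error requires $\|\hat\Phi-\Phi_1\|\ge\|\Phi_1-\Phi_2\|_w/2$. The upper bounds follow from (8) and (13).

For the lower bound, let clusters 1 and 2 be the laws of $U$ and $U'$ from Section A.2. Both are finitely dependent, with envelopes $1$ and $1+\frac23\cos2\pi\omega$. Give weight one to the envelope on $[1/3,1/2]$, and weight zero to everything else. On that interval $0\le u_2\le2/3$ for large $T$. So the weighted separation holds, and
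$$\frac{d_1(w)-d_2(w)}T=\langle w(1-u_2),\,1+u_2-2\hat u\rangle\ge\frac1{10}-2\|\hat u\|_1 .$$

Compute $\hat g$ and $z_m$ directly from the signs $U_t$. Then $\hat u=\hat g/\|\hat g\|$ and $\|\hat g\|_1\le T/J\le3$, so an error occurs if $\|\hat g\|>60$. For $m=\lfloor T/4\rfloor$,
$$\|\hat g\|^2\ge J^{-1}|z_m|^4\sum_\ell W_\ell^2\ge\frac{|z_m|^4}{2TB}.$$
An error therefore occurs on $E=\{\mathrm{Re}\,z_m\ge\sqrt x\}$, where $x=100\sqrt{TB}$.

Let $Q$ make the signs independent, with means $4\sqrt{x/T}\cos(2\pi mt/T)$. This is possible because $x/T\to0$. Under $Q$, $\mathrm{Re}\,z_m$ has mean $2\sqrt x$ and variance at most one, so $Q(E)\ge1/2$. Also, $\mathrm{KL}(Q\|P)$ is at most the sum of the squared means, which is $8x$. By (3), $P(E)\ge e^{-16x}/4$. □
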